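# The complexity of mixed Hölder matrix discovery: Calderón–Zygmund decompositions with unknown trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic analysis of a data matrix requires trees on the rows and columns for which the matrix is smooth. We study the problem of computing these trees from the matrix.

Our main result is a Calderón–Zygmund decomposition that finds its own trees. Given an $n\times n$ matrix and $\delta>0$, a deterministic algorithm constructs two balanced trees and a mixed Hölder matrix that agrees with the input outside a $\delta$ fraction of the entries. Up to a constant factor, it achieves the Besov estimate that holds for the best pair of trees. Its running time is $\exp(O(\delta^{-1}\log^4 n))$. Under the Exponential Time Hypothesis, the power of $\delta$ is optimal, and polynomial time is impossible even for a fixed small $\delta$.

We also determine what can be done in polynomial time with no exceptional entries. Half of the smoothness exponent can always be recovered, and recovering more is NP-hard. The best approximation ratio for the $\ell^1$ coherence of Coifman and Gavish is $n^{1/2}$, up to factors $n^{\varepsilon}$.

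**Keywords:** mixed Hölder, tree metric, matrix organization, Besov space, Calderón–Zygmund decomposition, hardness of approximation

## 1. Introduction

Let $f$ be a matrix whose rows and columns come in no meaningful order. We want a partition tree on the rows, a partition tree on the columns, and a decomposition $f=g+b$ in which $g$ is mixed Hölder for these trees and $b$ has small support. The result is to be compared with the best pair of trees for $f$, which the algorithm does not know.

Sections 1.1–1.4 review the background and the ideas we borrow. Section 1.5 describes the results.

### 1.1. Coherent matrix organization

Coifman and Gavish [2,3] showed that a matrix which is mixed Hölder for two tree metrics can be compressed in a tensor Haar basis and reconstructed from a sparse grid of entries. They proposed to judge a pair of trees by its *coherence*, the $\ell^1$ norm of the tensor Haar coefficients. They search for good trees by reorganizing the rows and the columns in turn.

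This iteration has been developed and applied by several authors. Mishne et al. [4] describe this work and note that convergence guarantees are missing. We know of no earlier approximation guarantee or hardness result for the choice of the two trees.

### 1.2. Calderón–Zygmund decompositions

Ankenman and Leeb [1, Theorems 6 and 7], extending [3], proved that a matrix of Besov norm $L$, with parameters $\alpha$ and $p$, can be split as $g+b$ with
$$M(g,\alpha)\le C\delta^{-1/p}L,\qquad |\operatorname{supp}b|\le\delta. \tag{1}$$
Here $M$ is the mixed Hölder seminorm. One of their constructions expands $f$ in indicator functions of rectangles and moves the large terms into $b$. Our algorithm ends in the same way.

These theorems take the trees as input. The conclusion of [1] points out that in practice the trees must be built from the data, and refers to heuristics for doing so.

### 1.3. Co-clustering and balanced hierarchies

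If a matrix is to be approximated by constants on the blocks of one row partition and one column partition, clustering the two sides separately loses only a constant factor [5,6]. The mixed Hölder condition asks instead that blocks be nearly additive, as in the residue of Cheng and Church [7], and it asks this at every pair of scales. Sparse expansions in rectangles from two *given* trees are studied in [8].

Our construction of balanced trees adapts two standard devices. These are the greedy selection of disjoint neighborhoods used in facility location [9], and the rounding method of Beck and Fiala [10].

### 1.4. Exhaustive sampling and hardness of approximation

Dense optimization problems can often be solved approximately by trying every possibility for a small sample of the optimal solution [11]. For free games, Aaronson, Impagliazzo and Moshkovitz [12] follow such a guess by two best responses. They also prove that quasi-polynomial time is needed under the Exponential Time Hypothesis (ETH), which asserts that 3-SAT requires exponential time [13].

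We follow the same outline. The additional difficulty is that a response is now an entire tree. Its folders must be nested, and their sizes determine the metric. Our lower bounds start from theorems of Guruswami and Lee [14] and Dinur [15].

### 1.5. The contributions of this paper

In Section 3 we prove that (1) can be achieved without knowing the trees, with $L$ equal to the *minimum* Besov norm over all pairs of balanced trees. This holds for every matrix, every $\alpha>0$ and every $0<p\le\infty$. The algorithm takes time $\exp(C\delta^{-1}\log^4n)$, and it also tolerates sparse corruptions of arbitrary size.

In Section 4 we require $b=0$ and polynomial time. From smoothness $\alpha$ in unknown trees, we obtain smoothness $\beta\ge\alpha/2$ in computed trees at the cost of a factor $Cn^{2\beta-\alpha}$. Unless $\mathrm P=\mathrm{NP}$, this power of $n$ is optimal for all $\alpha$, $\beta>\alpha/2$ and $p$. The algorithm treats rows and columns separately. Thus no efficient iteration between them can improve its worst-case exponent, whereas allowing one percent of exceptional entries restores the full exponent in quasi-polynomial time.

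In Section 5 we show under ETH that both the quasi-polynomial dependence on $n$ and the power of $\delta$ in Section 3 are necessary.

Appendix A proves the two lemmas from which we build trees. Appendix B contains the reduction for fixed $\delta$.

## 2. Preliminaries

The row set $X$ and the column set $Y$ have $n\ge32$ points each. We write $\#S$ for cardinality and $|S|$ for normalized counting measure. Expectations over points are uniform unless another law is indicated.

All algorithms are deterministic. Upper bounds count arithmetic operations, comparisons and evaluations of fixed powers. For rational data and exponents they hold in the bit model with polynomial overhead: the comparisons in Section 3 can be made exactly, and the costs in Section 4.1 are needed only within a factor of two.

### 2.1. Tree metrics and mixed norms

A partition tree on $X$ is a family of nonempty sets, called folders, that contains $X$ and the singletons, and in which intersecting sets are nested. Fix $0<B_L\le2^{-11}$ and $1/2\le B_U<1$. By a *tree* we always mean a partition tree such that
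$$B_L\le |\text{child}|/|\text{parent}|\le B_U .$$
Any other balance constants can be relaxed to lie in these ranges. Constants $C,c>0$ may depend on $B_L$, $B_U$ and the exponents $\alpha,\beta,p$.

For $x\ne x'$, the distance $d_X(x,x')$ is the measure of the smallest folder containing both points. The mixed difference of $f$ is
$$\Delta f(x,x';y,y')=f(x,y)-f(x,y')-f(x',y)+f(x',y').$$
It is additive in the row pair,
$$\Delta f(x,x'';\cdot)=\Delta f(x,x';\cdot)+\Delta f(x',x'';\cdot), \tag{2}$$
and likewise in the column pair.

Let $\mathcal T=(\mathcal T_X,\mathcal T_Y)$ be a pair of trees. A rectangle is a product $R=I\times J$ of folders. The symbols $\mathbb E_R$ and $\mathbb P_R$ refer to independent uniform points $x,x'\in I$ and $y,y'\in J$. Define
$$M_{\mathcal T}(f,\alpha)=\max_{x\ne x',\,y\ne y'}\frac{|\Delta f(x,x';y,y')|}{d_X(x,x')^\alpha d_Y(y,y')^\alpha},\qquad
\|f\|_{\alpha,p;\mathcal T}^p=\sum_R|R|^{1-\alpha p}\,\mathbb E_R|\Delta f|^p ,$$
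and put $\|f\|_{\alpha,\infty;\mathcal T}=M_{\mathcal T}(f,\alpha)$. These are the mixed variation and Besov norm of [1], except that our sum includes the rectangles with $I=X$ or $J=Y$. As in the decompositions of [1], they ignore functions of one variable.

We also introduce the *defect* of $f$ at height $\lambda\ge0$:
$$\Theta_\lambda(f;\mathcal T)=\sum_R|R|\;\mathbb P_R\{|\Delta f|>\lambda|R|^\alpha\}.$$
It vanishes if $\lambda\ge M_{\mathcal T}(f,\alpha)$. For $p<\infty$, Chebyshev's inequality gives
$$\lambda^p\,\Theta_\lambda(f;\mathcal T)\le \|f\|_{\alpha,p;\mathcal T}^p. \tag{3}$$
A star, as in $M^*(f,\alpha)$, $\|f\|^*_{\alpha,p}$ or $\Theta^*_\lambda(f)$, denotes the minimum over all pairs of trees.

### 2.2. Levels and layers

Put $A=32$, define $h$ by $A^h\le n<A^{h+1}$, and let $t_i=A^i/n$.

Given a tree on $X$ and $k\ge1$, let $\mathcal P(k)$ be the partition into maximal folders with at most $k/B_L$ points. Each of these has at least $\min(k,n)$ points. For $1\le i\le h$, the folders of $\mathcal P(2A^i)$ satisfy
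$$t_i\le|I|\le 2t_i/B_L, \tag{4}$$
so a folder occurs for at most $C$ values of $i$. They have at least $2A^i$ points if $i<h$, and $\mathcal P(2A^h)=\{X\}$.

Let $\pi_i$ be the law of $(x,x')$ when $x$ is uniform and $x'$ is uniform in the folder of $\mathcal P(2A^i)$ containing $x$. A tree on $Y$ defines laws $\sigma_j$ in the same way.

We will first cluster at each scale separately. A *layer of level $i$* is a partition $\mathcal D_i$ of $X$ into cells, with a center $z_D\in X$ for each cell $D$, subject to these rules:

- For $i=0$, the cells are singletons and each point is its own center.
- For $0<i<h$, we have $A^i\le\#D<2A^i$.
- For $i=h$, the only cell is $X$.

We write $z_i(x)$ for the center of the cell containing $x$. Centers need not be distinct or belong to their cells. Layers of different levels need not be nested.

**Lemma 1.** *Let $1\le i\le h$, and let $\kappa\ge0$ be a symmetric cost on $X\times X$ that vanishes on the diagonal. In polynomial time one can find a layer of level $i$ and a function $r\ge0$ with the following properties.*

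1. *Each $x$ is joined to $z_i(x)$ by a chain of at most four steps, each of cost at most $r(x)$.*
2. *For every tree on $X$, we have $\mathbb E r\le4\,\mathbb E_{\pi_i}\kappa$ and $\max r\le\max_{\operatorname{supp}\pi_i}\kappa$.*

The second lemma turns arbitrary layers into a tree. It makes no metric assumption and does not increase the cost at any level, so errors do not multiply from one scale to the next.

**Lemma 2.** *Let $\mathcal D_0,\dots,\mathcal D_h$ be layers and let $\kappa_1,\dots,\kappa_h$ be nonnegative costs on $X\times X$. In polynomial time one can give every $D\in\mathcal D_{i-1}$, $1\le i\le h$, a parent $D^+\in\mathcal D_i$ that intersects it, so that*
$$\sum_{D\in\mathcal D_{i-1}}|D|\,\kappa_i(z_D,z_{D^+})\le\mathbb E_x\,\kappa_i(z_{i-1}(x),z_i(x)). \tag{5}$$
*Moreover, if $I_D$ is the set of points descending from $D$, then the sets $I_D$ form a tree, and*
$$|\#I_D-\#D|\le A^i/2\qquad(D\in\mathcal D_i). \tag{6}$$

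In particular, $|I_D|\le\frac32|D|$, and $|I_D|$ is comparable to $t_i$ for $D\in\mathcal D_i$. Both lemmas are proved in Appendix A.

## 3. Calderón–Zygmund decompositions with unknown trees

**Theorem 1.** *Fix $\alpha>0$. Given $f$, $\lambda\ge0$ and $0<\delta<1$, one can compute in time $\exp(C\delta^{-1}\log^4n)$ a pair of trees $\mathcal T$ and a decomposition $f=g+b$ such that*
$$M_{\mathcal T}(g,\alpha)\le C\lambda,\qquad|\operatorname{supp}b|\le C\,\Theta^*_\lambda(f)+\delta .$$

**Corollary 1.** *The following can be achieved in time $\exp(C\delta^{-1}\log^4n)$.*

1. *Given only $f$ and $\delta$, one can find $\mathcal T$ and $f=g+b$ such that, for $0<p\le\infty$,*
$$M_{\mathcal T}(g,\alpha)\le C\delta^{-1/p}\|f\|^*_{\alpha,p},\qquad|\operatorname{supp}b|\le\delta.$$
2. *If $f$ differs on a set of measure $\eta$ from a matrix $f_0$ with $M^*(f_0,\alpha)\le\lambda$, the output of Theorem 1 has $|\operatorname{supp}b|\le C\eta\log^2n+\delta$.*

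**Proof.** As a function of $\lambda$, every defect is a right-continuous step function. Its jumps lie among the at most $n^6$ numbers $|\Delta f(x,x';y,y')|(n^2/k)^\alpha$ with $1\le k\le n^2$, and these numbers include zero. Run Theorem 1 with $\delta/2$ at each of these heights. Keep the lowest height that gives $|\operatorname{supp}b|\le\delta$. By (3), or by the vanishing of the defect if $p=\infty$, this height is at most $C\delta^{-1/p}\|f\|^*_{\alpha,p}$.

For the second statement, use optimal trees for $f_0$. A quadruple in $R$ with $|\Delta f|>\lambda|R|^\alpha$ has a corrupted corner. Each corner is uniform on $R$, and each entry lies in at most $C\log^2n$ rectangles. Hence $\Theta^*_\lambda(f)\le C\eta\log^2n$. □

We prove Theorem 1 in the rest of this section. The algorithm guesses a few pairs of columns at each scale and uses them to cluster the rows. It then clusters the columns against those row clusters, nests both families, and thresholds an expansion of $f$.

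### 3.1. Construction of the trees

Set
$$\tau_{ij}=(2/B_L)^{2\alpha}\lambda\,(t_it_j)^\alpha,\qquad \chi^k_{ij}=\mathbf 1\{|\Delta f|>k\tau_{ij}\}\qquad(1\le i,j\le h).$$
By (2), every chain $x_0,\dots,x_4$ satisfies
$$\chi^{4k}_{ij}(x_0,x_4;\cdot)\le\sum_{l=1}^4\chi^k_{ij}(x_{l-1},x_l;\cdot), \tag{7}$$
and the same is true for columns.

Let $\eta=\delta/(144h)$ and $s=\lceil8\eta^{-1}\log(4hn^2)\rceil$. A *list* consists of column pairs $(y_{jl},y'_{jl})$ for $1\le j\le h$ and $1\le l\le s$. For every list, perform the following steps.

**Step 1.** Define
$$\kappa^k_i(x,x')=\frac1s\sum_{j,l}\chi^k_{ij}(x,x';y_{jl},y'_{jl}).$$
Apply Lemma 1 to each $\kappa^1_i$, obtaining row layers $\mathcal D_i$ with centers $z_i$.

**Step 2.** Define
$$\kappa'_j(y,y')=\sum_i\mathbb E_x\,\chi^4_{ij}(x,z_i(x);y,y').$$
Apply Lemma 1 to each $\kappa'_j$, obtaining column layers $\mathcal E_j$ with centers $w_j$.

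**Step 3.** Apply Lemma 2 to the row layers, using at level $i$ the cost
$$(z,z')\mapsto\sum_j\mathbb E_y\,\chi^{64}_{ij}(z,z';w_{j-1}(y),w_j(y)).$$
Then apply it to the column layers, using at level $j$ the cost
$$(w,w')\mapsto\sum_i\sum_{D\in\mathcal D_{i-1}}|D|\,\chi^{64}_{ij}(z_D,z_{D^+};w,w').$$
This produces a pair of trees $\mathcal T$ with folders $I_D$ and $J_E$.

**Step 4.** For $D\in\mathcal D_{i-1}$ and $E\in\mathcal E_{j-1}$, put
$$a_{DE}=\Delta f(z_D,z_{D^+};w_E,w_{E^+}).$$
Call $(D,E)$ *large* if $|a_{DE}|>64\tau_{ij}$, and set
$$b=\sum_{(D,E)\text{ large}}a_{DE}\mathbf 1_{I_D\times J_E},\qquad g=f-b.$$

Return the result for which $b$ has the smallest support. There are $n^{2hs}\le\exp(C\delta^{-1}\log^4n)$ lists, and each takes time polynomial in $n$ and $s$.

### 3.2. The mixed variation of $g$

Telescoping (2) along the ancestors of $x$ and $y$ gives the sparse grid identity (compare [3])
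$$\sum_{D,E}a_{DE}\mathbf 1_{I_D}(x)\mathbf 1_{J_E}(y)=\Delta f(x,z_X;y,w_Y).$$
The right side differs from $f(x,y)$ by functions of one variable. Therefore
$$\Delta g(x,x';y,y')=\sum_{(D,E)\text{ not large}}a_{DE}\,\big(\mathbf 1_{I_D}(x)-\mathbf 1_{I_D}(x')\big)\big(\mathbf 1_{J_E}(y)-\mathbf 1_{J_E}(y')\big).$$
Every coefficient in this sum is at most $C\lambda|I_D|^\alpha|J_E|^\alpha$ in absolute value.

The folders containing exactly one of $x,x'$ form two chains. Their measures decrease geometrically and are at most $d_X(x,x')$. The same holds for columns. Summing the geometric series gives $M_{\mathcal T}(g,\alpha)\le C\lambda$ for every list.

### 3.3. The support of $b$

It remains to show that some list gives a small support. Take trees attaining $\Theta^*_\lambda(f)$, and let $\pi_i,\sigma_j$ be their laws. By (4),
$$\Theta:=\sum_{i,j}\mathbb E_{\pi_i\otimes\sigma_j}\chi^1_{ij}\le C\,\Theta^*_\lambda(f).$$
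Draw the pairs $(y_{jl},y'_{jl})$ independently from $\sigma_j$. By Markov's inequality, with probability at least $1/2$,
$$\sum_i\mathbb E_{\pi_i}\kappa^1_i\le2\Theta. \tag{8}$$

Let $\bar\kappa_i(x,x')=\sum_j\mathbb E_{\sigma_j}\chi^4_{ij}(x,x';\cdot)$. The variable $s\kappa^4_i(x,x')$ is a sum of independent indicators with mean $s\bar\kappa_i(x,x')$. If $\bar\kappa_i(x,x')>\eta$, Chernoff's bound shows that it falls below half its mean with probability at most $e^{-s\eta/8}$. There are $hn^2$ triples $(i,x,x')$. Thus, with probability at least $3/4$,
$$\bar\kappa_i(x,x')\le2\kappa^4_i(x,x')+\eta\quad\text{for all }i,x,x'. \tag{9}$$

Fix a list satisfying (8) and (9). Since (9) holds for all pairs, it applies to $(x,z_i(x))$, even though $z_i$ depends on the list. Lemma 1 and (7) give $\mathbb E_x\kappa^4_i(x,z_i(x))\le16\,\mathbb E_{\pi_i}\kappa^1_i$. Consequently,
$$\sum_j\mathbb E_{\sigma_j}\kappa'_j=\sum_i\mathbb E_x\bar\kappa_i(x,z_i(x))\le64\Theta+h\eta .$$
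Applying Lemma 1 and (7) to the columns now yields
$$\Gamma:=\sum_{i,j}\mathbb E_{x,y}\,\chi^{16}_{ij}(x,z_i(x);y,w_j(y))\le16(64\Theta+h\eta). \tag{10}$$

By (2), the difference $\Delta f(z_{i-1}(x),z_i(x);w_{j-1}(y),w_j(y))$ is a signed sum of the four terms
$$\Delta f(x,z_{i'}(x);y,w_{j'}(y)),\qquad i'\in\{i-1,i\},\quad j'\in\{j-1,j\}.$$
Terms with an index zero vanish, and for the others $\tau_{i'j'}\le\tau_{ij}$. Hence
$$\sum_{i,j}\mathbb E_{x,y}\,\chi^{64}_{ij}(z_{i-1}(x),z_i(x);w_{j-1}(y),w_j(y))\le4\Gamma .$$
The two applications of (5) in Step 3 turn this into
$$\sum_{(D,E)\text{ large}}|D||E|\le4\Gamma .$$
Finally, $|I_D||J_E|\le\frac94|D||E|$, so by (10)
$$|\operatorname{supp}b|\le9\Gamma\le C\,\Theta^*_\lambda(f)+\delta.$$
This proves Theorem 1. □

## 4. Matrix organization in polynomial time

We now ask for trees on which $f$ itself is smooth.

### 4.1. Recovering half of the exponent

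**Theorem 2.** *Fix $0<p\le\infty$. In polynomial time one can compute from $f$ a pair of trees $\mathcal T$ such that, for all $\alpha,\beta>0$,*
$$\|f\|_{\beta,p;\mathcal T}\le C\max(1,n^{2\beta-\alpha})\,\|f\|^*_{\alpha,p}.$$
*In particular, $\|f\|_{\alpha/2,p;\mathcal T}\le C\|f\|^*_{\alpha,p}$.*

**Proof.** Suppose first that $p<\infty$, and put
$$\kappa(x,x')=\mathbb E_{y,y'}|\Delta f(x,x';y,y')|^p.$$
By (2), this cost satisfies the triangle inequality up to a constant. Build the row tree by using $\kappa$ at every level in Lemmas 1 and 2. Build the column tree symmetrically.

Let $L=\|f\|^*_{\alpha,p}$, and take the laws $\pi_i$ from a minimizing pair. The rectangles $I\times Y$ alone show that
$$\sum_it_i^{-\alpha p}\,\mathbb E_{\pi_i}\kappa\le CL^p.$$
For $x\in I_D$ with $D\in\mathcal D_{i-1}$, let $\ell_i(x)=\kappa(z_D,z_{D^+})$. The two lemmas give $\mathbb E\ell_i\le C(\mathbb E_{\pi_{i-1}}\kappa+\mathbb E_{\pi_i}\kappa)$, where the term with index zero is omitted. Hence
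$$\sum_it_i^{-\alpha p}\,\mathbb E\ell_i\le CL^p. \tag{11}$$

For real numbers $u_k$, comparison with a geometric series gives
$$\Big|\sum_{k\le i}u_k\Big|^p\le C\sum_{k\le i}(t_i/t_k)^{\alpha p/2}|u_k|^p.$$
Telescoping along ancestors, we obtain
$$\kappa(x,z_D)\le C\sum_{k\le i}(t_i/t_k)^{\alpha p/2}\ell_k(x)\qquad(x\in I_D,\ D\in\mathcal D_i). \tag{12}$$
Let $\hat\pi_i$ be the law of a uniform $x$ and a uniform $x'$ in the same level $i$ folder of the new tree. Define $\hat\sigma_j$ likewise. By (11) and (12), the numbers $a_i=t_i^{-\alpha p}\mathbb E_{\hat\pi_i}\kappa$ have sum at most $CL^p$.

Insert an independent uniform column $y''$ between $y$ and $y'$ and use additivity. This shows that
$$\mathbb E_{\hat\pi_i\otimes\hat\sigma_j}|\Delta f|^p\le Ct_i^{\alpha p}a_i\qquad\text{for every }j.$$
The levels with $j\ge i$ therefore contribute to $\|f\|^p_{\beta,p;\mathcal T}$ at most
$$C\sum_i\sum_{j\ge i}(t_it_j)^{-\beta p}t_i^{\alpha p}a_i\le C\sum_it_i^{(\alpha-2\beta)p}a_i\le C\max(1,n^{2\beta-\alpha})^pL^p.$$
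The levels with $j<i$ are bounded in the same way using the column tree.

For $p=\infty$, use $\kappa(x,x')=\max_{y,y'}|\Delta f(x,x';y,y')|$. Lemma 1 gives $\kappa(x,z_i(x))\le CLt_i^\alpha$. Since each cell intersects its parent, also $\ell_i\le CLt_i^\alpha$. Summing along ancestors, in rows and in columns, gives $|\Delta f|\le CL\min(d_X,d_Y)^\alpha$ for the new trees. The result follows because nonzero distances lie in $[1/n,1]$. □

### 4.2. The matching lower bound

**Theorem 3.** *Fix $\alpha>0$, $\beta>\alpha/2$, $0<p\le\infty$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every integer matrix $f$, trees $\mathcal T$ and a decomposition $f=g+b$ with*
$$\|g\|_{\beta,p;\mathcal T}\le n^{2\beta-\alpha-\varepsilon}\|f\|^*_{\alpha,p},\qquad|\operatorname{supp}b|\le n^{-\varepsilon}.$$
*It is also NP-hard to approximate $\|f\|^*_{\alpha,p}$ within a factor $n^{\alpha-\varepsilon}$.*

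We begin with a condition that rules out all pairs of trees at once.

**Lemma 3.** *Let $f$ be integer valued, and split each of $X$ and $Y$ into $N$ blocks of size $n/N$, a multiple of four. Let $\theta>0$. Suppose that whenever two distinct points are chosen in each block, at least $\theta N^2$ of the $N^2$ resulting mixed differences are nonzero. Then every $g$ with $|\operatorname{supp}(f-g)|\le\theta/32$ satisfies*
$$\|g\|^*_{\beta,p}\ge c\,(\theta/N^2)^{1/p}(n/N)^{2\beta}.$$

**Proof.** Take any pair of trees. The partition $\mathcal P(2N)$ has at most $n/(2N)$ folders. In each block, pair off points lying in the same folder. At most $n/(2N)$ points remain, so we can keep $n/(4N)$ disjoint pairs per block, each at distance at most $CN/n$. Do this for both rows and columns.

Choose one of these pairs uniformly and independently in each block, and average the hypothesis. We find at least $\theta N^2(n/4N)^2=\theta n^2/16$ combinations of a row pair and a column pair with $|\Delta f|\ge1$. They occupy disjoint $2\times2$ submatrices, so at least $\theta n^2/32$ of them are unchanged in $g$.

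Each unchanged submatrix lies in a rectangle with $|R|\le(CN/n)^2$. This proves the case $p=\infty$. For $p<\infty$, each contributes at least $n^{-4}|R|^{-1-\beta p}$ to $\|g\|^p_{\beta,p;\mathcal T}$, and we sum these contributions. □

Now take a $K$-uniform hypergraph on a vertex set $V$, with a list of $N$ edges. By repeating edges we may assume that $N$ is a large power of two. Let $q\ge4$ be a power of two, and define
$$X=Y=\{(e,a):e\text{ a listed edge},\ a\in\{0,\dots,q-1\}^e\},\qquad f\big((e,a),(e',a')\big)=\langle a,a'\rangle. \tag{13}$$
Here vectors are extended by zero to $\mathbb R^V$. We have $n=Nq^K$, and there is one block for each listed edge.

**Lemma 4.** *The matrix (13) has the following properties.*

1. *If $V$ has a $k$-coloring in which every edge contains each color at least $Q$ times, then*
$$M^*(f,\alpha)\le2Kq^2\big(n^2/q^{Q(k-1)}\big)^\alpha.$$
2. *If every 2-coloring leaves at least $\gamma N$ monochromatic edges, then Lemma 3 applies with $\theta=\gamma/N$.*

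**Proof.** For the first statement, encode a row by a binary string. Write the index of $e$ first, followed by the coordinates of $a$ in increasing order of color. Encode columns in the same way, but in *decreasing* order of color. The sets with a common prefix form two binary trees.

Suppose that $\Delta f(x,x';y,y')\ne0$, and let $I,J$ be the smallest folders containing the two pairs. If either pair meets two blocks, then $\#I\,\#J\ge q^K$. Otherwise there is a vertex at which both the row pair and the column pair differ. If its color is $l$, then $\#I\ge q^{Q(k-l)}$ and $\#J\ge q^{Q(l-1)}$. In both cases $\#I\,\#J\ge q^{Q(k-1)}$. Since $|\Delta f|\le2Kq^2$, the bound follows.

For the second statement, choose two distinct points in every block. Their differences are nonzero vectors $u_e$ for rows and $v_e$ for columns, both supported on $e$. The mixed differences are the numbers $\langle u_e,v_{e'}\rangle$.

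Let $E_0$ consist of the edges $e$ for which $u_e$ is orthogonal to every $v_{e'}$, and let $W=\operatorname{span}\{u_e:e\in E_0\}$. Choose $S\subset V$ so that restriction of coordinates is an isomorphism from $W$ onto $\mathbb R^S$.

For $e\in E_0$, injectivity shows that $u_e$ has a nonzero coordinate in $S$. Surjectivity shows that $v_e$, being nonzero and orthogonal to $W$, cannot be supported in $S$. Thus $e$ meets both $S$ and its complement. This 2-coloring leaves no edge of $E_0$ monochromatic, so at least $\gamma N$ edges lie outside $E_0$. Each of them supplies a nonzero mixed difference. □

**Proof of Theorem 3.** Guruswami and Lee [14] prove the following for all fixed $Q,k\ge2$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish between these cases:

- There is a $k$-coloring in which every edge contains each color at least $Q-1$ times.
- Every 2-coloring has a monochromatic edge.

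Apply this with $Q=k$, and form (13) with $q=N$. Then $n=N^{k^2+1}$ and $q^{(k-1)^2}=n/N^{2k}$.

For any trees, $\sum_R|R|\le C\log^2n$. In the first case, Lemma 4 therefore gives
$$\|f\|^*_{\alpha,p}\le C(\log n)^{2/p}M^*(f,\alpha)\le Ck^2(\log n)^{2/p}N^{2+2k\alpha}n^\alpha.$$
In the second case, Lemmas 3 and 4 apply with $\theta=N^{-2}$. Every $g$ with $|\operatorname{supp}(f-g)|\le1/(32N^2)$ then has
$$\|g\|^*_{\beta,p}\ge cN^{-4/p-2\beta}n^{2\beta}.$$

Recall that $N\le n^{1/k^2}$. For a sufficiently large fixed $k$ and all large $N$, the first bound is at most $n^{\alpha+\varepsilon/3}$, the second is at least $n^{2\beta-\varepsilon/3}$, and $1/(32N^2)\ge n^{-\varepsilon}$.

In the first case, the proposed algorithm would return a matrix $g$ of norm at most $n^{2\beta-2\varepsilon/3}$. This is impossible in the second case, so evaluating its output distinguishes them. Taking $\beta=\alpha$ and $g=f$ proves the last assertion. □

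### 4.3. The coherence of a matrix

A Haar function is supported on a folder, is constant on its children, and has mean zero and $L^2$ norm one. Fix orthonormal Haar bases for two trees, as in [1,3]. The coherence of $f$ is $\sum_\Phi|\langle f,\Phi\rangle|$, summed over products $\Phi$ of a row Haar function and a column Haar function.

**Corollary 2.** *Trees whose coherence is within a factor $C\sqrt n$ of the minimum can be found in polynomial time. For every $\varepsilon>0$, approximating the minimum within $n^{1/2-\varepsilon}$ is NP-hard.*

**Proof.** By Theorems 2 and 3, it suffices to show that the coherence is comparable to $\|f\|_{1/2,1;\mathcal T}$. Let $R(\Phi)$ be the rectangle associated with $\Phi$. For $R=R(\Phi)$ we have
$$\langle f,\Phi\rangle=|R|\,\mathbb E_R[\Delta f\cdot\Phi(x,y)],\qquad|\Phi|\le C|R|^{-1/2}.$$
Each rectangle carries boundedly many $\Phi$, which gives one inequality. Conversely, the Haar expansion of $f$ gives
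$$|R|\,\mathbb E_R|\Delta f|\le4\sum_{R(\Phi)\subset R}|\langle f,\Phi\rangle|\,|R(\Phi)|^{1/2}.$$
Multiply by $|R|^{-1/2}$, sum over $R$, and use $\sum_{R\supset R'}|R|^{-1/2}\le C|R'|^{-1/2}$. □

## 5. Lower bounds on the running time

Fix $\alpha>0$ and $C_0\ge1$. The *discovery problem* has as input an integer matrix $f$, a number $\delta$, and a number $\lambda\ge M^*(f,\alpha)$. It asks for $\mathcal T$ and $g$ with
$$M_{\mathcal T}(g,\alpha)\le C_0\lambda,\qquad|\operatorname{supp}(f-g)|\le\delta.$$
Theorem 1 solves this problem when $C_0$ is large enough.

**Theorem 4.** *Assume ETH. There is an absolute constant $\delta_0>0$ such that, for all $\alpha>0$, $C_0\ge1$ and $0<\varepsilon<1$:*

1. *The discovery problem cannot be solved in time $\exp\big(\delta^{-1+\varepsilon}(\log n)^{O(1)}\big)$.*
2. *For $\delta=\delta_0$, it cannot be solved in time $\exp(O(\log^{2-\varepsilon}n))$.*

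We use the following standard consequence of sparsification [13], Dinur's nearly linear PCP theorem [15], and degree reduction [16].

> **(G)** There are absolute constants $\gamma_0>0$ and $d$ with this property. Consider 3-CNF formulas with $m$ clauses, in which each variable occurs in at most $d$ clauses. Under ETH, there is no $\varepsilon>0$ for which time $\exp(m^{1-\varepsilon})$ suffices to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses.

Call formulas of the second kind *far*.

**Proof of Theorem 4.** Form a hypergraph whose vertices are the literals and an extra vertex $o$. For each clause, list the edge consisting of its literals and $o$, and list the edge $\{\ell,\neg\ell\}$ for each of its literals $\ell$. There are $N_0\le4m$ edges, of sizes two, three or four.

A satisfying assignment gives a 2-coloring with no monochromatic edge, in which $o$ is false. Conversely, given a 2-coloring, declare a variable true if its color differs from that of $o$. Each violated clause then has a monochromatic edge among those listed for it. For a far formula, at least $\gamma_1N_0$ edges are therefore monochromatic, where $\gamma_1=\gamma_0/4$.

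Choose a multiple $K$ of twelve with $\alpha K/4>2+2\alpha$, and put $r=\lceil4K/\gamma_1\rceil$. Take $r$ copies of the vertex set. Replace each edge $e$ by all edges $e\times S$ with $S\subset\{1,\dots,r\}$ and $\#S=K/\#e$. After repeating edges to reach a power of two, we have a $K$-uniform hypergraph with $N=O(m)$ edges.

If the formula is satisfiable, some 2-coloring gives every new edge at least $K/4$ vertices of each color. If it is far, then in any 2-coloring at least $\gamma_1N_0/2$ original edges are monochromatic in at least $\gamma_1r/2\ge2K$ copies. For each such edge, $K$ of these copies have the same color. Hence at least $\gamma N$ new edges are monochromatic, for a constant $\gamma>0$.

Form (13) with $q=N$, and set
$$\lambda=\big\lceil2KN^2(n^2/N^{K/4})^\alpha\big\rceil,\qquad\delta=\gamma/(32N).$$
For a satisfiable formula, Lemma 4 gives $M^*(f,\alpha)\le\lambda$. For a far formula and large $m$, Lemmas 3 and 4 give $M^*(g,\alpha)\ge c(n/N)^{2\alpha}>C_0\lambda$ whenever $|\operatorname{supp}(f-g)|\le\delta$.

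Running a discovery algorithm for its allotted time and checking the output thus distinguishes the two cases. Since $n=m^{O(1)}$ and $\delta^{-1}=O(m)$, the first statement follows from (G). The second is proved in Appendix B. □

## 6. Conclusion

The exceptional set in a Calderón–Zygmund decomposition has a computational role as well as an analytic one. Without it, half of the hidden smoothness is the most that can be recovered efficiently in the worst case. With it, the full exponent and the optimal norm are accessible, up to a constant factor, in quasi-polynomial time.

The only superpolynomial part of the algorithm is the search for a short list of column pairs. We do not claim that this search is practical, and it would be useful to identify matrices for which a good list is easy to find. For fixed $\delta$, our bounds place the power of $\log n$ in the exponent of the running time between two and four. We have not determined this power, or whether the factor $\log^2n$ in Corollary 1(2) is necessary.

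## Appendix A. Construction of layers and trees

**Proof of Lemma 1.** For $i=h$, choose the center $z$ minimizing $\mathbb E_x\kappa(x,z)$, and put $r(x)=\kappa(x,z)$.

Suppose that $i<h$, and let $m=A^i$. Let $B(x)$ consist of $m$ points of least cost from $x$, including $x$ itself, and let $s(x)$ be the largest of these costs. In any tree, the folder of $\mathcal P(2m)$ containing $x$ has at least $2m$ points. At least half of them have cost from $x$ at most twice the average over that folder. Therefore
$$\mathbb Es\le2\,\mathbb E_{\pi_i}\kappa,\qquad\max s\le\max_{\operatorname{supp}\pi_i}\kappa. \tag{A.1}$$

Let $\zeta(x)$ minimize $s$ on $B(x)$, and set $U(x)=B(x)\cup B(\zeta(x))$. Since $s(\zeta(x))\le s(x)$, each point of $U(x)$ can reach either $x$ or $\zeta(x)$, as we please, in at most two steps of cost at most $s(x)$.

Visit the points in increasing order of $s$. Select $w$ if $U(w)$ is disjoint from the sets $U$ of all previously selected points. For each selected $w$, start a cluster consisting of $B(\zeta(w))$, with center $\zeta(w)$. Put $r=s(\zeta(w))$ on this set.

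For any remaining point $x$, the set $U(x)$ meets $U(w)$ for some selected $w$ with $s(w)\le s(x)$, possibly $w=x$. Add $x$ to the cluster of $w$, and put $r(x)=s(x)$. A point of $U(x)\cap U(w)$ supplies the required chain from $x$ to $\zeta(w)$.

The selected sets $B(w)$ are disjoint, so the choice of $\zeta$ gives
$$\sum_{w\text{ selected}}m\,s(\zeta(w))\le\sum_{w\text{ selected}}\ \sum_{x\in B(w)}s(x)\le\sum_xs(x).$$
Thus $\mathbb Er\le2\,\mathbb Es$ and $\max r\le\max s$, and (A.1) gives the stated bounds. Every cluster has at least $m$ points. Cut it into cells with sizes in $[m,2m)$, all with the same center. □

**Proof of Lemma 2.** We assign parents to $\mathcal D_k$ for $k=h-1,\dots,0$, in that order. At stage $k$, all parents at higher levels are fixed. Each $F\in\mathcal D_l$ with $l>k$ therefore has a set $\mathcal A(F)$ of descendants in $\mathcal D_{k+1}$, where $\mathcal A(F)=\{F\}$ if $l=k+1$.

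Start with the fractional assignment
$$\xi(D,D')=\frac{\#(D\cap D')}{\#D},\qquad D\in\mathcal D_k,\quad D'\in\mathcal D_{k+1}.$$
It satisfies $\sum_{D'}\xi(D,D')=1$. Its cost,
$$\sum_{D,D'}|D|\,\xi(D,D')\,\kappa_{k+1}(z_D,z_{D'}),$$
equals the right side of (5). Define the load of $F$ by
$$\Lambda(F)=\sum_D\sum_{D'\in\mathcal A(F)}\#D\;\xi(D,D').$$
Initially $\Lambda(F)=\sum_{D'\in\mathcal A(F)}\#D'$.

Call a variable *fractional* if it lies in $(0,1)$. Call $F\in\mathcal D_l$ *active* if its load involves more than $2^{l-k+1}$ fractional variables.

Suppose that there are $\nu>0$ fractional variables. Each appears in exactly one load at each level $l$. The number of active cells is therefore at most
$$\nu\sum_{l=k+1}^h2^{-(l-k+1)}<\nu/2.$$
At most $\nu/2$ cells $D$ have fractional variables, since each such cell has at least two. Hence there is a nonzero direction, supported on the fractional variables, that preserves all active loads and all sums $\sum_{D'}\xi(D,D')$.

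Choose its sign so that the cost does not increase, and move until another variable reaches zero or one. After polynomially many repetitions the assignment is integral, and it defines the parents. Inequality (5) holds. Variables that began at zero never changed, so each cell intersects its parent.

An inactive cell stays inactive, and a load is unchanged until its cell becomes inactive. Thus stage $k$ changes the load of $F\in\mathcal D_l$ by at most $2^{l-k+1}\cdot2A^k$. The final load at one stage is the initial load at the next. The first load is $\#F$ and the last is $\#I_F$, so
$$|\#I_F-\#F|\le4A^l\sum_{j\ge1}(2/A)^j=\tfrac4{15}A^l.$$
This proves (6).

For $l<h$, a folder of level $l$ now has between $A^l/2$ and $5A^l/2$ points. The root has between $A^h$ and $A^{h+1}$ points. Every ratio of child to parent lies in $[2^{-11},5/32]$, so the tree is balanced. □

## Appendix B. Fixed exceptional measure and the proof of Theorem 4(2)

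We arrange a formula from (G) in groups of size about $\sqrt m$, following the idea of birthday repetition [12] and its deterministic form [17]. We also compare row and column restrictions of a bivariate polynomial, a device from proof checking [18]. In Section B.1, the constants $C,c$ are absolute.

### B.1. A system of linear tests

Let $r=3d\lceil\sqrt m\rceil$. Take a field $\mathbb F$ of characteristic two with $8r\le\#\mathbb F<16r$, and fix a basis over $\mathbb F_2$. Choose disjoint sets $H,H'\subset\mathbb F$ of size $r$.

Divide the clauses into groups indexed by $u\in H$, with at most $\lceil\sqrt m\rceil$ clauses each. A variable shares a group with fewer than $r$ other variables. We can therefore color the variables greedily by elements $v\in H$, so that no group contains two variables of the same color. Each color is then used at most $r$ times. Give distinct addresses $\tau_Z\in H'$ to the clauses $Z$ of each group, and distinct addresses $\tau_w\in H'$ to the variables $w$ of each color.

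Let
$$U=\mathbb F_2\times\{P\in\mathbb F[t]:\deg P<2r\},$$
viewed as a vector space over $\mathbb F_2$. A *labeling* assigns a nonzero row label $(s_u,P_u)\in U$ to each $u\in\mathbb F$, and a nonzero column label $(s'_v,P'_v)\in U$ to each $v\in\mathbb F$.

For a clause $Z$ in group $u$, define bits $\xi_{Z,\sigma}$ indexed by its at most seven satisfying assignments $\sigma$. All but one are distinct coordinates of $P_u(\tau_Z)$, and the last is determined by $\sum_\sigma\xi_{Z,\sigma}=s_u$. For a variable $w$ of color $v$, let $\xi_{w,1}$ be the first coordinate of $P'_v(\tau_w)$, and let $\xi_{w,0}=s'_v+\xi_{w,1}$.

A *test* at $(u,v)$ is a pair of linear functionals, one applied to the row label and one to the column label. It *fires* if both equal one. We use two kinds of tests.

- **(i)** For each $\ell:\mathbb F\to\mathbb F_2$ that is a coordinate or a sum of two coordinates, put $a=\ell(P_u(v))$ and $a'=\ell(P'_v(u))$. Include the tests $(a,\ s'_v+a')$ and $(s_u+a,\ a')$.
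- **(ii)** For each clause $Z$ in group $u$ containing a variable $w$ of color $v$, and each satisfying assignment $\sigma$ of $Z$, include $(\xi_{Z,\sigma},\ \xi_{w,1-\sigma(w)})$.

There are at most $T=O(\log^2m)$ tests at each pair.

**Lemma 5.** *If the formula is satisfiable, some labeling fires no test. If it is far, every labeling fires a test at a fraction at least $2\theta$ of the pairs $(u,v)$, where $\theta>0$ is absolute.*

**Proof.** Given a satisfying assignment, set all $s_u$ and $s'_v$ equal to one. Prescribe values at $(u,\tau_Z)\in H\times H'$ and $(\tau_w,v)\in H'\times H$ so that the bits $\xi$ are the indicators of that assignment. Interpolate by a polynomial $P(u,v)$ of degree less than $2r$ in each variable. With $P_u=P(u,\cdot)$ and $P'_v=P(\cdot,v)$, no test fires.

Now take a far formula and any labeling. Let $\rho$ and $\rho'$ be the fractions of indices with $s_u=0$ and $s'_v=0$, respectively. We claim that a test of type (i) fires whenever
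$$s_u=0,\qquad P_u(v)\ne0,\qquad(s'_v,P'_v(u))\ne(0,0).$$
If $s'_v=1$, choose $\ell$ with $a=1$, and one of its two tests fires. If $s'_v=0$, both field elements are nonzero, and some permitted $\ell$ equals one on both.

A nonzero polynomial of degree less than $2r$ vanishes on at most a quarter of $\mathbb F$. Tests therefore fire at a fraction at least $3\rho/4-\rho'/4$ of the pairs. By the symmetric bound, the fraction is at least $\bar\rho/2$, where $\bar\rho=\max(\rho,\rho')$.

For each variable $w$ whose color has $s'_v=1$, assign the value $j$ for which $\xi_{w,j}=1$. Assign the other variables arbitrarily. At least $\gamma_0m$ clauses are violated. At most $C\bar\rho m$ clauses lie in a group with $s_u=0$ or contain a variable whose color has $s'_v=0$.

Each remaining violated clause $Z$ has some $\xi_{Z,\sigma}=1$. This $\sigma$ disagrees with our assignment at a variable of $Z$, so a test of type (ii) fires. One pair $(u,v)$ accounts for at most $d$ clauses, and $(\#\mathbb F)^2\le Cm$. The fraction of pairs with a firing test is thus at least
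$$\max\{\bar\rho/2,\ c(\gamma_0-C\bar\rho)\},$$
which is bounded below by an absolute positive constant. □

### B.2. The matrix

Let $K=\lceil\log^3m\rceil$. Let $\mathbb G$ be the smallest field of characteristic two with at least $2TK/\theta$ elements. For $a=(a_0,\dots,a_{K-1})\in U^K$, a linear functional $\phi$ on $U$, and $\omega\in\mathbb G$, put
$$\phi[a,\omega]=\sum_{k=0}^{K-1}\phi(a_k)\,\omega^k\in\mathbb G.$$

Rows are triples $(u,\omega,a)\in\mathbb F\times\mathbb G\times U^K$, and columns are triples $(v,\omega',a')$ of the same kind. The first two coordinates define $N=\#\mathbb F\,\#\mathbb G$ blocks on each side.

Fix a bijection $\iota:\mathbb G\to\{0,\dots,\#\mathbb G-1\}$, and let $W=2(\#\mathbb G)^2$. If $(\phi_l,\psi_l)$, $l=1,2,\dots$, are the tests at $(u,v)$, define
$$f\big((u,\omega,a),(v,\omega',a')\big)=\sum_lW^l\;\iota(\phi_l[a,\omega'])\;\iota(\psi_l[a',\omega]).$$
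This is an integer between $0$ and $W^{T+1}$.

Consider two rows in one block, whose last coordinates differ by $e$, and two columns in one block, whose last coordinates differ by $e'$. In their mixed difference, the coefficient of $W^l$ is an integer of absolute value less than $W/2$. Different powers cannot cancel, so
$$\Delta f\ne0\iff\phi_l[e,\omega']\ne0\ \text{ and }\ \psi_l[e',\omega]\ne0\ \text{ for some }l. \tag{B.1}$$

**Satisfiable formulas.** Take a labeling that fires no test, and denote its row labels by $L_u$. Partition each row block into cosets of
$$\{(c_0L_u,\dots,c_{K-1}L_u):c\in\mathbb F_2^K\},$$
and partition the column blocks likewise. The cosets have $2^K$ points and $n$ is a power of two, so they are folders of two binary trees with equal splits.

By (B.1), mixed differences vanish on each product of cosets. Any rectangle supporting a nonzero mixed difference therefore has at least $2^K$ entries. Hence
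$$M^*(f,\alpha)\le\lambda:=\big\lceil2W^{T+1}(n^2/2^K)^\alpha\big\rceil.$$

**Far formulas.** Choose two distinct points in every block, and select a nonzero component of their difference in $U^K$. For each fixed $(\omega,\omega')$, the selected components form a labeling. By Lemma 5, at a fraction at least $2\theta$ of the tuples $(u,\omega,v,\omega')$ there is an $l$ for which both polynomials $\phi_l[e,\cdot]$ and $\psi_l[e',\cdot]$ are nonzero.

For fixed $(u,\omega,v)$, the nonzero polynomials among the $\phi_l[e,\cdot]$ have at most $TK$ roots in total. These roots exclude a fraction at most $\theta/2$ of the values $\omega'$. The column polynomials similarly exclude a fraction at most $\theta/2$ of the tuples. By (B.1), at least $\theta N^2$ mixed differences are nonzero.

Set $\delta_0=\theta/32$. Lemma 3 now gives
$$M^*(g,\alpha)\ge c(n/N)^{2\alpha}\quad\text{whenever }|\operatorname{supp}(f-g)|\le\delta_0.$$
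For large $m$ this exceeds $C_0\lambda$, because
$$\log(W^{T+1}N^{2\alpha})=O(\log^2m\,\log\log m)=o(K).$$

The matrix can be built in time polynomial in $n$, and $\log n=O(\sqrt m\log^4m)$. A discovery algorithm with running time $\exp(O(\log^{2-\varepsilon}n))$ would therefore distinguish the two kinds of formulas in time $\exp\big(m^{1-\varepsilon/2}(\log m)^{O(1)}\big)$. This contradicts (G) and completes the proof of Theorem 4. □

## References

[1] J. Ankenman, W. Leeb, Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions, Appl. Comput. Harmon. Anal., doi:10.1016/j.acha.2017.01.003.

[2] R.R. Coifman, M. Gavish, Harmonic analysis of digital data bases, in: Wavelets and Multiscale Analysis, Birkhäuser, 2011, pp. 161–197.

[3] M. Gavish, R.R. Coifman, Sampling, denoising and compression of matrices by coherent matrix organization, Appl. Comput. Harmon. Anal. 33 (2012) 354–369.

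[4] G. Mishne, R. Talmon, I. Cohen, R.R. Coifman, Y. Kluger, Data-driven tree transforms and metrics, arXiv:1708.05768.

[5] K. Puolamäki, S. Hanhijärvi, G.C. Garriga, An approximation ratio for biclustering, arXiv:0712.2682.

[6] S. Jegelka, S. Sra, A. Banerjee, Approximation algorithms for Bregman co-clustering and tensor clustering, arXiv:0812.0389.

[7] Y. Cheng, G.M. Church, Biclustering of expression data, in: Proc. ISMB, 2000, pp. 93–103.

[8] H. Karloff, F. Korn, K. Makarychev, Y. Rabani, On parsimonious explanations for 2-D tree- and linearly-ordered data, arXiv:1101.1941.

[9] D.B. Shmoys, É. Tardos, K. Aardal, Approximation algorithms for facility location problems, in: Proc. STOC, 1997, pp. 265–274.

[10] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

[11] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. System Sci. 58 (1999) 193–210.

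[12] S. Aaronson, R. Impagliazzo, D. Moshkovitz, AM with multiple Merlins, in: Proc. CCC, 2014; arXiv:1401.6848.

[13] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[14] V. Guruswami, E. Lee, Strong inapproximability results on balanced rainbow-colorable hypergraphs, Combinatorica 38 (2018) 547–599; ECCC TR14-043.

[15] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (3) (2007), Article 12.

[16] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.

[17] Y. Babichenko, C. Papadimitriou, A. Rubinstein, Can almost everybody be almost happy?, in: Proc. ITCS, 2016.

[18] A. Polishchuk, D.A. Spielman, Nearly-linear size holographic proofs, in: Proc. STOC, 1994, pp. 194–203.
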